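# Distributionally Robust Max Flow under Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ma, Orlin and Simchi-Levi (2020) compute, in polynomial time, the coupling of given discrete arc capacity distributions that minimizes the expected max flow. Their adversary may make failures mutually exclusive. We ask what happens when the dependence must be positive, either in the sense of association or because it comes from common shocks. For two-point marginals, the problem becomes NP-hard to approximate within a factor $2^{|A|^{1-\gamma}}$ for every fixed $\gamma\in(0,1)$, where $A$ is the arc set. For marginals with increasing failure rate, a single convex-cost flow determines the value within a factor $0.8279\ldots$, which is sharp for that formulation. For Weibull marginals with a common shape, we find the value exactly. For arbitrary marginals with finite means, we show that every common-shock coupling, including the independent one, yields an expected max flow at least the mean current of an explicit nonlinear electrical network. This extends the conductance bound of Lyons, Pemantle and Peres (1999) beyond exponential capacities. For two-point marginals it dominates the path bound of Aneja and Nair (1980), and can exceed it by an unbounded factor.

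## 1 Max Flow with Positively Dependent Arc Capacities

Let $G=(N,A)$ be a digraph with source $s$ and sink $t$, parallel arcs allowed. A *flow* is a vector $x\in\mathbb R_+^A$ that is conserved outside $\{s,t\}$ and has net outflow $\operatorname{val}(x)\ge0$ at $s$. Arc $e$ has a random capacity $\tilde u_e\ge0$ with a given law $\mu_e$ of finite mean, and $Z(\tilde u)$ is the largest value of a flow $x\le\tilde u$. The marginals are *two-point* if each arc *survives*, with capacity $c_e>0$, with some probability $p_e\in(0,1]$, and otherwise *fails*, with capacity $0$.

Let $\Gamma$ be the set of all couplings of the $\mu_e$. Chen et al. (2020, Theorem 1.1) show that

$$W:=\inf_{\theta\in\Gamma}\mathbb E_\theta[Z(\tilde u)]=\max_{x\text{ flow}}\Big(\operatorname{val}(x)-\sum_{e}\mathbb E(x_e-\tilde u_e)^+\Big). \tag{MaxFlow-1}$$

See Weiss (1986) for earlier bounds of this type. The worst coupling attacks one cut drawn from a nested family. On a path of $n$ unit arcs, each failing with probability $1/n$, exactly one arc always fails and $W=0$. This requires the failure of one arc to protect all the others, which shared causes such as storms and power outages do not do. We consider two standard models that exclude it.

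- A coupling is *associated* if any two increasing events are nonnegatively correlated (Esary, Proschan and Walkup (1967)). An intersection of increasing events then has probability at least the product of their probabilities.
- A *common-shock* coupling is given by a Poisson process of shocks $\omega$ on a $\sigma$-finite measure space $(\Omega,\rho)$ and a measurable map $y:\Omega\to[0,\infty]^A$. The capacity $\tilde u_e$ is the infimum of $y_e(\omega)$ over the shocks that occur. For two-point marginals, this means that independent events each destroy a set of arcs, as in Marshall and Olkin (1967).

Common-shock couplings are the min-infinitely divisible ones. They include the independent coupling and are associated (Resnick (1987, Chapter 5)). Writing $\Gamma_{\rm sh}\subseteq\Gamma_{\rm as}\subseteq\Gamma$ for the classes, we study

$$W_{\rm as}:=\inf_{\theta\in\Gamma_{\rm as}}\mathbb E_\theta[Z(\tilde u)]\ \le\ W_{\rm sh}:=\inf_{\theta\in\Gamma_{\rm sh}}\mathbb E_\theta[Z(\tilde u)]. \tag{*}$$

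Certain positive-dependence constraints are known to be tractable when the objective is a maximum of explicitly listed affine functions (Natarajan, Padmanabhan and Ramachandra (2023)). In contrast, (\*) admits essentially no nontrivial approximation.

**Theorem 1.1.** *Fix $\gamma\in(0,1)$. For two-point marginals with rational data written in binary, it is NP-hard to approximate either $W_{\rm as}$ or $W_{\rm sh}$ within a factor $2^{|A|^{1-\gamma}}$. For these marginals, a factor $2^{|A|}$ is attainable in polynomial time.*

Our positive results replace the distribution functions in (MaxFlow-1) by cumulative hazard functions. With natural logarithms and values in $[0,\infty]$, put

$$H_e(z):=-\log\mathbb P(\tilde u_e>z),\qquad C_e(z):=\int_0^zH_e(r)\,dr,\qquad C(x):=\sum_eC_e(x_e).$$

For $\lambda\ge0$, consider the convex-cost flow problem

$$g(\lambda):=\max_{x\text{ flow}}\big(\lambda\operatorname{val}(x)-C(x)\big). \tag{MaxFlow-2}$$

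The maximum is attained, since each $C_e$ is lower semicontinuous and superlinear. The function $g$ is convex with $g(0)=0$, and we write $v$ for its right derivative. Throughout, $\Lambda$ is exponential with mean $1$. Integration by parts gives

$$\Phi:=\mathbb E\,g(\Lambda)=\mathbb E\,v(\Lambda).$$

We say that $\mu_e$ has *increasing failure rate* (IFR) if $H_e(0)=0$ and $H_e$ is convex as an extended-valued function. Positive constants and all log-concave densities qualify. Let $a\approx1.41$ be the root in $(1,2)$ of $e^{-a}(4+2a-a^2)=4-2a$, and set

$$\kappa:=\frac4{4+2a-a^2}\approx0.8279 .$$

**Theorem 1.2.** *Let $V:=g(2)/2=\max_x\big(\operatorname{val}(x)-\tfrac12C(x)\big)$.*

*(i) If all marginals are IFR, then $\kappa V\le W_{\rm as}\le W_{\rm sh}\le V$. Neither constant can be improved.*

*(ii) If $H_e(z)=(z/c_e)^k$ for all $e$, with a common $k>0$, then $W_{\rm as}=W_{\rm sh}=\Phi=g(1)\,\mathbb E\Lambda^{1+1/k}$.*

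For common shocks, $\Phi$ remains a lower bound whatever the shape of the marginals.

**Theorem 1.3.** *For arbitrary marginals with finite means, every common-shock coupling satisfies*

$$\mathbb E\min\{Z(\tilde u),z\}\ \ge\ \mathbb E\min\{v(\Lambda),z\}\qquad\text{for all }z\in(0,\infty].$$

*In particular, $W_{\rm sh}\ge\Phi$.*

To interpret this, regard arc $e$ as a one-way resistor that needs voltage $H_e(z)$ to carry current $z$. Under the random voltage $\Lambda$, this resistor alone carries a current with law $\mu_e$, and the whole network carries $v(\Lambda)$. Theorem 1.3 says that the max flow dominates the latter current in the increasing concave order.

To our knowledge, this is new even for independent capacities, where there are two close predecessors. Lyons, Pemantle and Peres (1999) prove that, for independent exponential capacities, the expected max flow is at least the effective conductance. That is the case of linear resistors. Theorem 1.2 shows moreover that their bound is exactly the worst case under positive dependence (Remark 2.3).

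For two-point marginals, Aneja and Nair (1980) fix amounts $x_P\ge0$ on the $s$-$t$ paths before the failures occur. This gives the lower bound

$$\Psi:=\max\Big\{\sum_Px_P\prod_{e\in P}p_e\ :\ \sum_{P\ni e}x_P\le c_e\ \ \forall e\in A\Big\},$$

studied further by Carey and Hendrickson (1984) and Nagamochi and Ibaraki (1991). The bound $\Phi$ also captures gains from rerouting.

**Theorem 1.4.** *For two-point marginals, $W\le\Psi\le\Phi$. For each $n\ge2$ there is such an instance, with $O(n)$ nodes and all $c_e=1$, in which $\Psi<2$ and $\Phi\ge(\log n)/e$.*

We prove Theorem 1.2 in Section 2, Theorems 1.3 and 1.4 in Section 3, and Theorem 1.1 in Section 4.

## 2 Bounding the Worst Case with One Flow and One Potential

### 2.1 A Dual Problem

Let $Q_e(r):=\inf\{z\ge0:H_e(z)\ge r\}$. Since $Q_e(r)\le z$ if and only if $r\le H_e(z)$, the variable $Q_e(\Lambda)$ has law $\mu_e$. The convex conjugate of $C_e$ on $[0,\infty)$ is $D_e(r):=\int_0^{r^+}Q_e$. Put

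$$\Pi:=\{\pi\in[0,1]^N:\pi_s=1,\ \pi_t=0\},\qquad \delta_e:=(\pi_i-\pi_j)^+\quad\text{for }e=(i,j).$$

Each $D_e$ is finite everywhere, so convex flow duality (Rockafellar (1984, Chapter 8)) gives

$$g(\lambda)=\min_{\pi\in\Pi}\sum_eD_e(\lambda\delta_e). \tag{Dual}$$

The restriction to $[0,1]$ loses nothing, because truncating $\pi$ increases no $\delta_e$.

### 2.2 A Coupling and a Routing

We turn the nested cuts of Chen et al. (2020) into common shocks by drawing a Poisson stream of them.

**Lemma 2.1.** *For each $\pi\in\Pi$, some common-shock coupling satisfies*

$$\mathbb EZ\le\sum_e\delta_e\,\mathbb EQ_e(\delta_e\Lambda)=\sum_e\mathbb ED_e(\delta_e\Lambda).$$

*Proof.* Take a unit-rate Poisson process of points $(\lambda,\xi)\in(0,\infty)\times(0,1)$. Such a point attacks the cut with source side $\{i:\pi_i>\xi\}$: for $e=(i,j)$, set $y_e=Q_e(\delta_e\lambda)$ if $\pi_j\le\xi<\pi_i$, and $y_e=\infty$ otherwise.

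If $\delta_e>0$, the smallest $\lambda$ among the points attacking $e$ is exponential with rate $\delta_e$, so $\tilde u_e$ has law $\mu_e$. Give each arc with $\delta_e=0$ its own unit-rate process on $(0,\infty)$, with $y_e=Q_e(\lambda)$.

The point of the planar process with smallest first coordinate is $(\Lambda,\xi)$, where $\xi$ is uniform and independent of $\Lambda$. Its cut contains $e$ with probability $\delta_e$, and in that case $\tilde u_e=Q_e(\delta_e\Lambda)$. The capacity of this cut bounds $Z$. The stated equality is integration by parts. ∎

For the lower bound we rescale each path of a fixed flow. As we recall it, this is the argument of Lyons, Pemantle and Peres (1999) in the exponential case. It needs only association.

**Lemma 2.2.** *Let $x$ be a flow with $\operatorname{val}(x)>0$, and let $h(r):=\sum_{e:x_e>0}x_eH_e(rx_e)/\operatorname{val}(x)$. Every associated coupling satisfies*

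$$\mathbb EZ\ge\operatorname{val}(x)\int_0^\infty e^{-h(r)}\,dr.$$

*Proof.* Choose path weights $x_P>0$ with $\sum_Px_P=\operatorname{val}(x)$ and $\sum_{P\ni e}x_P\le x_e$. Let $T_P:=\min_{e\in P}\tilde u_e/x_e$. Sending $x_PT_P$ along each $P$ respects the capacities, so association gives

$$\mathbb EZ\ge\sum_Px_P\int_0^\infty\mathbb P(T_P>r)\,dr\ge\int_0^\infty\sum_Px_P\exp\Big(-\sum_{e\in P}H_e(rx_e)\Big)dr.$$

Apply Jensen's inequality with weights $x_P/\operatorname{val}(x)$. ∎

### 2.3 Connecting the Two Bounds: Proof of Theorem 1.2

*Upper bound in (i).* Since $H_e$ is convex and $H_e(0)=0$, the function $Q_e(r)=\sup\{z:H_e(z)<r\}$ is concave on $(0,\infty)$. Let $U$ be uniform on $(0,2)$. Then $\mathbb EU=\mathbb E\Lambda$, and for $z\ge0$,

$$\mathbb E(U-z)^+=\big((1-z/2)^+\big)^2\le e^{-z}=\mathbb E(\Lambda-z)^+.$$

So $U$ precedes $\Lambda$ in the convex order, and

$$\delta\,\mathbb EQ_e(\delta\Lambda)\le\delta\,\mathbb EQ_e(\delta U)=\tfrac12D_e(2\delta).$$

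Lemma 2.1, with $\pi$ optimal in (Dual) at $\lambda=2$, gives $W_{\rm sh}\le V$.

*Lower bound in (i).* Let $x$ attain $V$. We may assume $\operatorname{val}(x)>0$, since otherwise $V=0$. In Lemma 2.2, the ratio $h(r)/r$ is nondecreasing and $\int_0^1h=C(x)/\operatorname{val}(x)$. Substituting $e^{-a}=(4-2a)/(4+2a-a^2)$ gives

$$\int_0^1(1+ar)e^{-ar}dr=\frac{2-(a+2)e^{-a}}a=\kappa,\qquad\int_0^12re^{-ar}dr=\frac{2-2(a+1)e^{-a}}{a^2}=\frac\kappa2 .$$

Apply Chebyshev's integral inequality, for the probability measure $2r\,dr$ on $(0,1)$, to the oppositely monotone functions $e^{-ar}$ and $h(r)/(2r)$. It yields $\int_0^1e^{-ar}h(r)\,dr\le\frac\kappa2\int_0^1h$. The tangent inequality $e^{-h}\ge e^{-ar}(1+ar-h)$ now gives

$$W_{\rm as}\ge\operatorname{val}(x)\int_0^1e^{-h(r)}dr\ge\kappa\operatorname{val}(x)-\frac\kappa2C(x)=\kappa V.$$

*Part (ii).* Every $D_e$ is homogeneous of degree $1+1/k$. Hence one $\pi$ is optimal in (Dual) for all $\lambda$, and $g(\lambda)=\lambda^{1+1/k}g(1)$. Lemma 2.1 gives $W_{\rm sh}\le\Phi$.

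Let $x$ attain $g(1)$, which we may assume is positive. Optimality under scaling of $x$ gives $\operatorname{val}(x)=(k+1)C(x)$. Thus $h(r)=r^k$ and $\operatorname{val}(x)=(1+1/k)g(1)$. By Lemma 2.2,

$$W_{\rm as}\ge(1+1/k)\,g(1)\,\mathbb E\Lambda^{1/k}=g(1)\,\mathbb E\Lambda^{1+1/k}=\Phi.$$

*Sharpness in (i).* For exponential marginals, part (ii) gives $W_{\rm as}=2g(1)=V$. A single arc with capacity $\min\{\Lambda,a\}$ has $V=a-a^2/4$ and expected max flow $1-e^{-a}=\kappa V$. ∎

**Remark 2.3.** Suppose the network is undirected and edge $e$ has an exponential capacity with mean $c_e$. Let $\pi$ be the unit voltage for the conductances $c_e$, and orient each edge from higher to lower voltage. Then $2g(1)$ is the effective conductance. The cuts in Lemma 2.1 have no backward arcs, so both bounds remain valid for the undirected max flow. Thus $W_{\rm as}=W_{\rm sh}$ equals the effective conductance. △

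**Remark 2.4.** In the design problem, a planner adds reserves $r_e\ge0$ to the capacities, choosing $r$ from a compact convex set. Shifts preserve the IFR property, and

$$V(r)=\max_x\Big(\operatorname{val}(x)-\tfrac12\sum_eC_e\big((x_e-r_e)^+\big)\Big).$$

The objective is jointly concave in $(x,r)$. For IFR marginals, one convex program therefore gives a design within a factor $\kappa$ of optimal against either adversary in (\*). △

## 3 Bounding Common-Shock Couplings of Arbitrary Marginals

To prove Theorem 1.3, we let the shocks arrive over time and keep recomputing the bound for the surviving network and the remaining hazard. We show that the expectation of this running bound cannot decrease.

### 3.1 Two-Point Marginals

Let $\ell_e:=-\log p_e$. Shocks that destroy exactly the nonempty set $S\subseteq A$ have a finite rate $\rho_S$, and

$$\sum_{S\ni e}\rho_S=\ell_e. \tag{1}$$

For $B\subseteq A$, problem (MaxFlow-2) on the arcs of $B$ is the linear program

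$$g_B(\lambda)=\max\{\lambda\operatorname{val}(x)-\ell\cdot x:\ x\text{ a flow supported on }B,\ x\le c\}.$$

Its right derivative $v_B(\lambda)$ is the largest value of an optimal flow. The next lemma is an exchange argument of the kind used for the ripple theorem of Granot and Veinott (1985).

**Lemma 3.1.** *If $x$ is optimal for $g_B(\lambda)$, then for every $S\subseteq A$,*

$$v_{B\setminus S}(\lambda)\ge\operatorname{val}(x)-\sum_{e\in S}x_e.$$

*Proof.* Let $x'$ be an optimal flow of largest value for $g_{B\setminus S}(\lambda)$. Close $x$ and $x'$ into circulations with a return arc $(t,s)$. Decompose $x-x'$ into signed flows on simple cycles, each agreeing in sign with $x-x'$ on every arc. Let $d$ be the sum of those that avoid $S$.

The other cycles have total weight at most $\sum_{e\in S}x_e$, and each uses the return arc at most once. Hence

$$\operatorname{val}(x)-\operatorname{val}(x'+d)\le\sum_{e\in S}x_e.$$

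Both $x'+d$ and $x-d$ lie coordinatewise between $x$ and $x'$, and $x'+d$ vanishes on $S$. They are therefore feasible for $B\setminus S$ and $B$, respectively. Their objective values have the same sum as those of $x'$ and $x$, so both are optimal. Thus $\operatorname{val}(x'+d)\le v_{B\setminus S}(\lambda)$. ∎

Since $g_B$ is convex and piecewise linear with $g_B(0)=0$, we can write

$$g_B(\lambda)=\sum_kw_k(\lambda-\lambda_k)^+,\qquad v_B(\lambda)=\sum_kw_k\mathbb 1_{\lambda\ge\lambda_k},$$

with finitely many $w_k>0$ and $\lambda_k\ge0$ depending on $B$. These are the amounts and lengths of the successive shortest augmenting paths, and $\sum_kw_k$ is the max flow of $B$. Define

$$\Phi_B(\tau):=\sum_kw_ke^{-\tau\lambda_k}.$$

Then $\Phi_B(0)$ is the max flow of $B$, we have $\Phi_B(\tau)=\mathbb Ev_B(\Lambda/\tau)$ for $\tau>0$, and $\Phi_A(1)=\Phi$.

Apply Lemma 3.1 to an optimal $x$ of value $v_B(\lambda)$, and use (1):

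$$\sum_S\rho_S\big(v_B(\lambda)-v_{B\setminus S}(\lambda)\big)\le\ell\cdot x=\lambda v_B(\lambda)-g_B(\lambda)=\sum_kw_k\lambda_k\mathbb 1_{\lambda\ge\lambda_k}.$$

Setting $\lambda=\Lambda/\tau$ and taking expectations gives

$$\sum_S\rho_S\big(\Phi_B(\tau)-\Phi_{B\setminus S}(\tau)\big)\le\sum_kw_k\lambda_ke^{-\tau\lambda_k}=-\Phi_B'(\tau). \tag{2}$$

Give the shocks independent uniform arrival times in $[0,1]$, and let $B_r$ be the set of arcs not destroyed by time $r$. This is a finite Markov chain that starts at $A$ and jumps from $B$ to $B\setminus S$ at rate $\rho_S$. By (2), for $0<r<1$,

$$\frac d{dr}\mathbb E\,\Phi_{B_r}(1-r)=\mathbb E\Big[-\Phi_{B_r}'(1-r)-\sum_S\rho_S\big(\Phi_{B_r}(1-r)-\Phi_{B_r\setminus S}(1-r)\big)\Big]\ge0.$$

Comparing $r=1$ with $r=0$ yields $\mathbb EZ\ge\Phi$ for two-point marginals.

### 3.2 General Marginals: Proof of Theorem 1.3

Let $b_e\in[0,\infty]$ be the upper endpoint of the support of $\mu_e$. If $z<z'<b_e$, then $\mathbb P(\tilde u_e>z')>0$, so $\rho\{y_e\le z'\}<\infty$. Thus, almost surely, $\tilde u_e>z$ holds exactly when no shock has $y_e\le z$. In particular, $\rho\{y_e\le z\}=H_e(z)$.

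Fix $\eta>0$. Replace $e$ by parallel arcs $(e,k)$ of capacity $\eta$, one for each integer $k\ge1$ with $k\eta<\min\{b_e,1/\eta\}$. Let $(e,k)$ survive when $\tilde u_e>k\eta$. This is a common-shock coupling of two-point marginals, with $\ell_{(e,k)}=H_e(k\eta)$. The surviving copies of $e$ have total capacity at most $\tilde u_e$. Writing $g^\eta$ for (MaxFlow-2) in the new network, Section 3.1 gives

$$\mathbb EZ\ge\mathbb Eg^\eta(\Lambda).$$

Let $x$ attain $g(\lambda)$, and let $\sigma\in(0,1)$. Since $C(x)<\infty$, we have $\sigma x_e<b_e$ whenever $x_e>0$. For small $\eta$, we can route $\sigma x$ by filling the copies of each arc in order. The cost on $e$ is at most $\int_0^{\sigma x_e}H_e(r+\eta)\,dr$, which tends to $C_e(\sigma x_e)\le\sigma C_e(x_e)$ by right continuity and bounded convergence. So $\liminf_{\eta\to0}g^\eta(\lambda)\ge\sigma g(\lambda)$. Letting $\sigma\to1$ and applying Fatou's lemma gives $\mathbb EZ\ge\mathbb Eg(\Lambda)$, which is the case $z=\infty$.

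For finite $z$, add a new source, joined to $s$ by an arc of constant capacity $z$. The coupling is still common-shock, and the max flow becomes $\min\{Z,z\}$. Let

$$M(w):=\min\{C(x):\ x\text{ a flow},\ \operatorname{val}(x)=w\},$$

a convex function. For almost every $\lambda$, the concave function $\lambda w-M(w)$ is maximized at $w=v(\lambda)$, and so it is maximized over $[0,z]$ at $\min\{v(\lambda),z\}$. The new arc therefore replaces $v$ by $\min\{v,z\}$ almost everywhere. The case already proved, applied to the new network, completes the proof. ∎

**Remark 3.2.** Suppose the marginals have finite support in the integers, and let $F$ be the max flow for the capacities $b_e$. Then $M$ is linear between consecutive integers, and

$$\Phi=\sum_{k=1}^Fe^{-(M(k)-M(k-1))}.$$

The terms are nonincreasing in $k$. Evaluating them on a geometric grid gives $\Phi$ within a factor $1+\varepsilon$, using $O(\varepsilon^{-1}\log(F+1))$ min-cost flow computations for $\varepsilon\le1$. △

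**Remark 3.3.** Theorem 1.3 does not extend to all associated couplings. Take unit arcs $(s,1),(1,2),(2,t),(s,2),(1,t)$, where $(s,1)$ and $(2,t)$ never fail. Let the capacities of $(s,2)$ and $(1,t)$ be independent fair bits $X$ and $Y$, and let that of $(1,2)$ be $\max\{X,Y\}$. Increasing functions of independent variables are associated. Here $Z=X+Y$ has mean $1$, whereas $e^{-M(1)}=3/4$ and $e^{-M(2)}=1/4$ give $\Phi=3/4+1/3>1$. △

### 3.3 Comparison with the Path Bound: Proof of Theorem 1.4

In (MaxFlow-1) we may assume $x\le c$. Indeed, reducing flow on a path or cycle through an arc with $x_e>c_e$ saves at least as much penalty as it loses value. For $x\le c$, a path decomposition bounds the objective by

$$\sum_Px_P\Big(1-\sum_{e\in P}(1-p_e)\Big)\le\sum_Px_P\prod_{e\in P}p_e.$$

So $W\le\Psi$.

Next, let $(x_P)$ attain $\Psi$, and write $\ell(P):=\sum_{e\in P}\ell_e$. Keeping only the paths with $\ell(P)\le\lambda$ shows that $g(\lambda)\ge\sum_Px_P(\lambda-\ell(P))^+$. Since $\mathbb E(\Lambda-\ell(P))^+=e^{-\ell(P)}$, we get $\Phi\ge\Psi$.

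For the separation, take nodes $s=0,1,\dots,n=t$. For all $i<j$ with $(i,j)\ne(0,n)$, add a unit arc that survives with probability $h^{-h/n}$, where $h=j-i$ is its *jump*. Split each interior node by a unit arc that never fails.

A path with jumps $h_1,\dots,h_m$ has $m\ge2$ and $\sum_ih_i=n$. By the weighted arithmetic-geometric mean inequality,

$$\prod_ih_i^{-h_i/n}\le\sum_i\frac{h_i}n\cdot\frac1{h_i}=\frac mn\le\frac{2(m-1)}n.$$

The path uses $m-1$ interior nodes, and the interior nodes have total capacity $n-1$. Hence $\Psi\le2(n-1)/n<2$.

For $1\le h\le n-1$, the residue classes of the interior nodes modulo $h$ give $h$ disjoint paths whose jumps are all at most $h$. Each has $\ell(P)\le\log h$. So $g(\lambda)\ge h$ whenever $\lambda\ge1+\log h$, and

$$\Phi\ge\sum_{h=1}^{n-1}\mathbb P(\Lambda\ge1+\log h)=\frac1e\sum_{h=1}^{n-1}\frac1h\ge\frac{\log n}e.\qquad∎$$

## 4 Encoding Satisfiability in the Worst-Case Coupling

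Positive correlation along a path raises the chance that the whole path survives. A path of very large capacity thus forces the adversary to keep its arcs nearly independent. We use one such path for each clause of a formula.

### 4.1 A Layered Network

Take a 3-SAT formula with $m$ clauses, each having three literal occurrences. For a positive integer $T$, chosen later, put

$$q:=\frac1{8m},\qquad p:=1-q,\qquad L:=\frac T{q^2},\qquad\varepsilon:=(1-q^2)^L\le e^{-T},\qquad K:=\frac1{\varepsilon p^{3L}}.$$

The network has junctions $s=s_0,s_1,\dots,s_L=t$ and layers $r=1,\dots,L$. Its arcs are as follows.

- **Literal arcs.** Each layer has one arc for each literal occurrence, with two endpoints of its own. The arc has capacity $K$ and survives with probability $p$. It is called positive or negative according to its literal.
- **Thin arcs.** These have capacity $1$ and never fail. In layer $r$ they go from $s_{r-1}$ to the tail of each positive arc, from the head of each positive arc to the tail of each negative arc of the same variable, and from the head of each negative arc to $s_r$.
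- **Chains.** Each clause has an $s$-$t$ path, its *chain*, through all its $3L$ literal arcs. The chain visits the layers in the order $L,L-1,\dots,1$, taking the negative arcs first within each layer. Consecutive literal arcs are joined by *connectors* of capacity $K$ that never fail. The first and last arcs of the chain are *gates* of capacity $K$, each surviving with probability $\varepsilon$.

A chain is *intact* if all its arcs survive. A layer is *open* if it has a surviving positive arc and a surviving negative arc of the same variable.

**Lemma 4.1.** *If every layer is open, then $Z\ge1$. If all gates fail and some layer is not open, then $Z=0$. If $I$ is the number of intact chains, then*

$$KI\le Z\le KI+|A|\,\mathbb 1_{Z>0}.$$

*Proof.* An open layer $r$ contains a surviving path from $s_{r-1}$ to $s_r$, which proves the first claim. Deleting the thin arcs removes capacity at most $|A|$ and leaves only the internally disjoint chains, which proves the last.

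For the second claim, suppose that layer $r$ is not open. Let $U$ consist of $s_0,\dots,s_{r-1}$, all nodes of layers $1,\dots,r-1$, and the following nodes of layer $r$: the tails of positive arcs, the heads of surviving positive arcs, and the tails of failed negative arcs.

No surviving literal arc leaves $U$. No thin arc leaves $U$, because layer $r$ is not open. A connector from an earlier layer stays in the earlier layers. A connector from the head of a positive arc of layer $r$ ends at the tail of another positive arc of that layer, or in layer $r-1$. Since the gates have failed, $U$ defines a cut of capacity zero. ∎

### 4.2 Separating the Two Cases: Proof of Theorem 1.1

**Satisfiable formulas.** Fix a satisfying assignment. Label the occurrences in each clause $1,2,3$, so that occurrence $3$ is true. For each layer and each label, let one shock, occurring with probability $q$, destroy all literal arcs of that layer with that label. Give each gate its own shock, occurring with probability $1-\varepsilon$. Taking these shocks independent defines a common-shock coupling with the required marginals.

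The arcs of any one chain are independent, so

$$K\,\mathbb EI=mK\varepsilon^2p^{3L}=m\varepsilon.$$

If shocks $1$ and $2$ both occur in a layer, only true literals survive there, and the layer is not open. Lemma 4.1 gives $\mathbb P(Z>0)\le2m\varepsilon+(1-q^2)^L=(2m+1)\varepsilon$, and then

$$W_{\rm as}\le W_{\rm sh}\le4m|A|\,\varepsilon. \tag{3}$$

**Unsatisfiable formulas.** Let $R:=e^{T/(24m)}$. We claim that

$$W_{\rm sh}\ge W_{\rm as}\ge R\varepsilon. \tag{4}$$

Suppose that some associated coupling has $\mathbb EZ\le R\varepsilon$. For clause $j$ and layer $r$, write $p^3e^{d_{jr}}$ for the probability that all three of its arcs survive. Association gives $d_{jr}\ge0$, and

$$\mathbb EZ\ge K\,\mathbb P(\text{chain }j\text{ is intact})\ge K\varepsilon^2\prod_rp^3e^{d_{jr}}=\varepsilon\exp\Big(\sum_rd_{jr}\Big).$$

Hence $\sum_rd_{jr}\le\log R$ for every $j$.

Let $f_{jr}$ be the probability that all three arcs fail, and abbreviate $d=d_{jr}$. By association with the third arc, any two of the three survive together with probability at most $p^2e^d$. Inclusion-exclusion gives

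$$f_{jr}\le1-3p+3p^2e^d-p^3e^d=q^3+(3p^2-p^3)(e^d-1)\le q^3+3d.$$

The last step uses $e^d-1\le de^d$ and $p^3e^d\le p$. Summing,

$$\sum_{j,r}f_{jr}\le mLq^3+3m\log R=\frac T8+\frac T8=\frac T4.$$

If each clause keeps a surviving arc in some given layer, that layer is open, since otherwise the surviving literals would extend to a satisfying assignment. The events "clause $j$ keeps an arc in layer $r$" are increasing, and $f_{jr}\le q\le1/2$. By association and Lemma 4.1,

$$\mathbb EZ\ge\prod_{j,r}(1-f_{jr})\ge\exp\Big(-2\sum_{j,r}f_{jr}\Big)\ge e^{-T/2}>Re^{-T}\ge R\varepsilon.$$

This contradiction proves (4).

**The gap.** Fix an integer $k$ with $(k+4)(1-\gamma)<k-1$, and take $T=m^k$. Then $|A|=O(m^2L)=O(m^{k+4})$, and all data are rationals with $O(L\log m)$ bits, so the reduction runs in polynomial time. The logarithm of the ratio between the bounds in (4) and (3) is

$$\frac{m^{k-1}}{24}-\log(4m|A|),$$

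which exceeds $2|A|^{1-\gamma}$ for large $m$. An estimate of $W_{\rm as}$ or $W_{\rm sh}$ within a factor $2^{|A|^{1-\gamma}}$ in either direction would therefore decide 3-SAT.

**The factor $2^{|A|}$.** For any two-point instance, let $\beta_P:=(\min_{e\in P}c_e)\prod_{e\in P}p_e$ and $\beta:=\max_P\beta_P$. One shortest path computation for each possible bottleneck capacity finds $\beta$. Association gives $W_{\rm as}\ge\beta$. The max flow is at most the sum of the bottleneck capacities of the surviving paths, so the independent coupling gives $W_{\rm sh}\le\sum_P\beta_P\le2^{|A|}\beta$. ∎
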